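# Convergence of Sinkhorn Descent via a Single Dual Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Shen, Wang, Ribeiro and Hassani (2020), which says that Sinkhorn Descent (SD) approaches stationarity for the Sinkhorn barycenter problem at rate $O(1/t)$. Existing arguments first control how the optimal potentials or the optimal plan change when the measures move. Our proof omits this step. A substitution in the dual problem gives an exact formula for the change of the transport cost, and two elementary bounds on $e^z-1-z$ control its remainder.

We recover the original bound on the entire original range of step sizes for all translation-invariant costs, and whenever the smoothness constant of the cost is a joint one. For the remaining costs we prove the same bound after adding one term to the step-size condition. An explicit example shows that the original statement is false in this generality, so a correction is unavoidable.

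## 1 Introduction

The Sinkhorn barycenter of a family of probability measures minimizes their average Sinkhorn divergence. SD searches for it by repeatedly pushing a measure along a kernelized gradient. Its convergence rate follows by telescoping once the objective has a first-order expansion with a quadratic error. We know of three routes to such an expansion.

(i) Shen et al. (2020) use the Birkhoff–Hopf contraction theorem to show that the Sinkhorn potentials depend Lipschitz continuously on the measures. They transfer this estimate to the gradients of the potentials and combine it with convexity of the Sinkhorn divergence.

(ii) Carlier, Chizat and Laborde (2022) prove displacement smoothness of entropic transport. They invert the linearized optimality system and apply the implicit function theorem.

(iii) Sanjabi, Ba, Razaviyayn and Lee (2018, Theorem 3.1) prove smoothness in the parameters of an injective push-forward map. Strong convexity of relative entropy, that is, Pinsker's inequality, makes the optimal plan Lipschitz in the parameters. This in turn controls the derivative of the optimal value.

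Each route proves that an optimizer is stable. We compare only optimal values, using the potentials of the current iterate. The contributions are as follows.

- We derive the gradient formula, the descent lemma and the convergence theorem from identity (6) below. The only facts imported from optimal transport are the dual formula and its optimality conditions, which are needed to define SD. We use no stability estimate, entropy inequality, envelope theorem, convexity of the objective or injectivity of the update.
- We prove the theorem with an explicit step size and compare it with the original one (Corollary 1).
- We show that the original step-size condition overlooks the mixed derivative of the cost. SD can satisfy that condition and cycle forever (Proposition 2).

The mean-field and global-optimality results of Shen et al. are separate statements and are not treated here.

**Notations.** The ground set $\mathcal X\subset\mathbb R^d$ is compact, and $c:\mathcal X^2\to\mathbb R_+$ is a symmetric Lipschitz cost with gradient $\nabla_1c$ in its first argument. We write $\langle f,\alpha\rangle=\int f\,d\alpha$ and $(f\oplus g)(x,y)=f(x)+g(y)$. The push-forward of $\alpha$ by $T$ is $T_\sharp\alpha$. The space $\mathcal H$ is a reproducing kernel Hilbert space with bounded measurable kernel $k$, and $M_{\mathcal H}$ is a constant such that
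$$\sup_x\|\phi(x)\|\le M_{\mathcal H}\|\phi\|_{\mathcal H^d}\qquad\text{for all }\phi\in\mathcal H^d. \tag{1}$$

### 1.1 Related Work on Perturbations of Entropic Transport

The closest earlier argument, and the simplest we know, is (iii). Cohen, Arbel and Deisenroth (2020) apply it to Sinkhorn barycenters with parametric generators. It already gives polynomial dependence on the regularization parameter, with a smaller numerical constant than ours, so we claim no novelty for that dependence.

Our ingredients also have precedents. Testing a perturbed dual problem with the old potentials is the usual first half of a differentiability proof; see Feydy et al. (2019, Proposition 2) and Shen et al. (2020, Appendix C.5). The second half of those proofs requires continuity of the potentials, which (6) makes unnecessary. Expanding the dual objective around a maximizer is a standard device. The left inequality of Lemma 1 can also be obtained from the data processing inequality, as in Eckstein and Nutz (2021).

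## 2 Sinkhorn Barycenter

For $\gamma>0$ and probability measures $\alpha,\beta$ on $\mathcal X$, let $\mathrm{OT}_\gamma(\alpha,\beta)$ be the minimum of $\langle c,\pi\rangle+\gamma\,\mathrm{KL}(\pi\|\alpha\otimes\beta)$ over couplings $\pi$ of $\alpha$ and $\beta$. Given $\beta_1,\dots,\beta_n$, the barycenter objective is
$$\mathcal S_\gamma(\alpha)=\frac1n\sum_{i=1}^n\Big(\mathrm{OT}_\gamma(\alpha,\beta_i)-\tfrac12\mathrm{OT}_\gamma(\alpha,\alpha)-\tfrac12\mathrm{OT}_\gamma(\beta_i,\beta_i)\Big).$$

**The Dual Formulation.** We use the following standard facts (Feydy et al., 2019, Sections 2.1 and 3.1). First,
$$\mathrm{OT}_\gamma(\alpha,\beta)=\max_{f,g\in\mathcal C(\mathcal X)}\ \langle f,\alpha\rangle+\langle g,\beta\rangle-\gamma\big\langle e^{(f\oplus g-c)/\gamma}-1,\ \alpha\otimes\beta\big\rangle. \tag{2}$$
Second, the maximizers are characterized by the equations
$$f(x)=-\gamma\log\!\int e^{(g(y)-c(x,y))/\gamma}d\beta(y),\qquad g(y)=-\gamma\log\!\int e^{(f(x)-c(x,y))/\gamma}d\alpha(x) \tag{3}$$
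on the supports of $\alpha$ and $\beta$. One can choose a maximizer satisfying (3) on all of $\mathcal X$. These *Sinkhorn potentials* $f_{\alpha,\beta},g_{\alpha,\beta}$ are unique up to opposite additive constants, and can be taken equal when $\alpha=\beta$.

We record three immediate consequences of (3). The measure $\pi_{\alpha,\beta}=e^{(f\oplus g-c)/\gamma}\,\alpha\otimes\beta$ has marginals $\alpha$ and $\beta$, so $\mathrm{OT}_\gamma(\alpha,\beta)=\langle f\oplus g,\pi_{\alpha,\beta}\rangle$. Both potentials inherit the Lipschitz constant of $c$ in one argument. Finally, differentiation under the integral gives, for bounded measurable $\phi$,
$$\int\nabla f_{\alpha,\beta}\cdot\phi\,d\alpha=\int\nabla_1c(x,y)\cdot\phi(x)\,d\pi_{\alpha,\beta}(x,y). \tag{4}$$

## 3 Methodology

**The Algorithm.** Put
$$\xi_\alpha=\frac1n\sum_{i=1}^n\nabla f_{\alpha,\beta_i}-\nabla f_{\alpha,\alpha},\qquad D_\alpha=\int\xi_\alpha(x)\,k(x,\cdot)\,d\alpha(x)\in\mathcal H^d.$$
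By the reproducing property,
$$\langle D_\alpha,\phi\rangle_{\mathcal H^d}=\int\xi_\alpha\cdot\phi\,d\alpha. \tag{5}$$
Starting from any probability measure $\alpha^0$, SD with step size $\eta>0$ sets
$$\alpha^{t+1}=(I-\eta D_{\alpha^t})_\sharp\alpha^t.$$

Call $\phi$ *admissible* at $\alpha$ if the segment $[x,x+\phi(x)]$ lies in $\mathcal X$ for every $x\in\operatorname{supp}\alpha$. Throughout, the steps $-\eta D_{\alpha^t}$ are understood to be admissible. The original analysis needs this too, since it applies the mean value theorem on these segments. For convex $\mathcal X$, it only says that the particles stay in the ground set.

**An Identity for the Displaced Problem.** Fix $\alpha,\beta$, with potentials $(f,g)$ and plan $\pi=\pi_{\alpha,\beta}$. Let $T$ and $U$ be measurable maps from the respective supports into $\mathcal X$, and set
$$\Delta(x,y)=c(Tx,Uy)-c(x,y).$$
To each trial pair $f',g'\in\mathcal C(\mathcal X)$ associate the function $z$ given by
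$$\gamma z(x,y)=f'(Tx)-f(x)+g'(Uy)-g(y)-\Delta(x,y).$$
Since $\pi$ has marginals $\alpha$ and $\beta$,
$$\langle f',T_\sharp\alpha\rangle+\langle g',U_\sharp\beta\rangle=\mathrm{OT}_\gamma(\alpha,\beta)+\langle\Delta,\pi\rangle+\gamma\langle z,\pi\rangle.$$
By the definition of $\pi$,
$$\big\langle e^{(f'\oplus g'-c)/\gamma},\ T_\sharp\alpha\otimes U_\sharp\beta\big\rangle=\langle e^z,\pi\rangle.$$
Substituting both equalities into (2) gives
$$\boxed{\ \mathrm{OT}_\gamma(T_\sharp\alpha,U_\sharp\beta)=\mathrm{OT}_\gamma(\alpha,\beta)+\langle\Delta,\pi\rangle-R,\qquad R=\gamma\min_{f',g'}\langle e^z-1-z,\pi\rangle.\ } \tag{6}$$
The remainder $R$ is nonnegative, and any trial pair bounds it from above. Thus we never need to locate the new potentials.

## 4 Analysis

The first assumption is that of the original theorem.

**Assumption 1.** We have $0\le c\le M_c$. For each $y$, the function $c(\cdot,y)$ is $G_c$-Lipschitz, and its gradient is bounded by $G_c$ and is $L_c$-Lipschitz.

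**Assumption 2.** We have $c(x,x)=0$, and the kernel $K=e^{-c/\gamma}$ is positive semidefinite.

Assumption 2 makes the background of Shen et al. explicit. They call $c$ a ground metric and use nonnegativity and convexity of the Sinkhorn divergence as known facts. Feydy et al. (2019, Theorem 1) prove those facts under Assumption 2 together with universality of $K$.

Some such hypothesis is necessary. For $c=|x-y|^4$, $n=1$ and $\beta_1=\frac12(\delta_{-1}+\delta_1)$, one has $\mathcal S_\gamma(\delta_0)\to-3$ as $\gamma\to\infty$. The right side of (8) below would then be negative.

### 4.1 Finite Time Convergence Analysis

Stationarity is measured by the kernelized Sinkhorn barycenter discrepancy of Shen et al.,
$$\mathbf S(\alpha)=\|D_\alpha\|_{\mathcal H^d}^2.$$
Both arguments of $\mathrm{OT}_\gamma(\alpha,\alpha)$ move during a step, so the mixed regularity of $c$ enters. Let $L_\times$ be the least constant such that
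$$\big|\big(\nabla_1c(x,y+b)-\nabla_1c(x,y)\big)\cdot a\big|\le L_\times\|a\|\|b\|$$
whenever $[x,x+a]$ and $[y,y+b]$ lie in $\mathcal X$. This is not a further hypothesis, since Lemma 3 shows that $L_\times$ is finite. Define
$$\Lambda=32G_c^2/\gamma+2L_c+L_\times. \tag{7}$$

The next three statements use Assumption 1 and are proved in Appendix A.

**Lemma 1 (Remainder).** If $\|Tx-x\|+\|Uy-y\|\le r$ on $\operatorname{supp}\alpha\times\operatorname{supp}\beta$, then $0\le R\le 8G_c^2r^2/\gamma$ in (6).

**Proposition 1 (Expansion).** If $\phi\in\mathcal H^d$ is admissible at $\alpha$, then
$$\big|\mathcal S_\gamma((I+\phi)_\sharp\alpha)-\mathcal S_\gamma(\alpha)-\langle D_\alpha,\phi\rangle_{\mathcal H^d}\big|\le\tfrac12\Lambda M_{\mathcal H}^2\|\phi\|_{\mathcal H^d}^2.$$

In particular, $D_\alpha$ is the Fréchet derivative of the objective with respect to admissible displacements.

**Lemma 2 (Sufficient Descent).** If $0<\eta\le1/(\Lambda M_{\mathcal H}^2)$, then
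$$\mathcal S_\gamma(\alpha^{t+1})-\mathcal S_\gamma(\alpha^t)\le-\tfrac\eta2\,\mathbf S(\alpha^t).$$

**Theorem 1 (Convergence).** Under Assumptions 1 and 2, if $0<\eta\le1/(\Lambda M_{\mathcal H}^2)$, then for every $t\ge1$,
$$\min_{0\le s<t}\mathbf S(\alpha^s)\le\frac1t\sum_{s=0}^{t-1}\mathbf S(\alpha^s)\le\frac{2\,\mathcal S_\gamma(\alpha^0)}{\eta t}. \tag{8}$$

The proof is in Appendix A.4. Assumption 2 serves only to ensure $\mathcal S_\gamma\ge0$ and $L_\times<\infty$. For any cost satisfying Assumption 1 with $L_\times<\infty$, the same proof gives (8) with $\mathcal S_\gamma(\alpha^0)-\inf\mathcal S_\gamma$ in place of $\mathcal S_\gamma(\alpha^0)$.

### 4.2 Step Size Analysis

Shen et al. state their descent lemma and convergence theorem for $\eta\le\eta_0$, where
$$\eta_0=\frac{1}{8M_{\mathcal H}^2\max\{L_f,\sqrt d\,L_T\}},\qquad L_f=\frac{4G_c^2}{\gamma}+L_c,\qquad L_T=\frac{2G_c^2e^{3M_c/\gamma}}{\gamma}.$$
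We now compare this range with ours. The proofs are in Appendix B.

**Lemma 3.** Under Assumptions 1 and 2, $L_\times\le2L_ce^{2M_c/\gamma}$.

**Corollary 1.** Under Assumptions 1 and 2, sufficient descent and (8) hold in each of the following cases.

(i) $\eta\le\eta_0$ and $L_\times\le6L_c$. The latter condition holds for every cost $c(x,y)=c_0(x-y)$ with $c_0$ even and differentiable. It also holds whenever $\nabla_1c$ is $L_c$-Lipschitz in both arguments.

(ii) $\eta\le\min\big\{\eta_0,\ 1/(8M_{\mathcal H}^2L_ce^{2M_c/\gamma})\big\}$, with no further condition on $c$.

The added term in (ii) is redundant when $L_c\le2\sqrt d\,G_c^2e^{M_c/\gamma}/\gamma$. In general it cannot simply be deleted.

**Proposition 2.** There is an instance with convex $\mathcal X\subset\mathbb R^3$, a $C^\infty$ cost satisfying Assumptions 1 and 2, a universal kernel $K$, and a step size $\eta\le\eta_0$ with the following property. All steps of SD are admissible, and $\mathbf S(\alpha^t)$ is a positive constant independent of $t$.

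The corresponding gap in the original argument is in its Appendix C.7. A stability estimate proved with the second measure fixed is applied there to $f_{\alpha,\alpha}$, for which both measures move.

## A Proof of the Convergence Theorem

### A.1 Proof of Lemma 1

Since $e^z\ge1+z$, we have $R\ge0$. For the upper bound take $f'=f-2G_cr$ and $g'=g$. The Lipschitz bounds give
$$|f(Tx)-f(x)+g(Uy)-g(y)|\le G_cr,\qquad|\Delta(x,y)|\le G_cr.$$
Hence $-4G_cr\le\gamma z\le0$. For $z\le0$ we have $e^z-1-z\le z^2/2$, so $R\le8G_c^2r^2/\gamma$. ∎

### A.2 Proof of Proposition 1

Suppose $[x,x+a]$ and $[y,y+b]$ lie in $\mathcal X$. By symmetry,
$$c(x+a,y+b)-c(x,y)=\big[c(x+a,y+b)-c(x,y+b)\big]+\big[c(y+b,x)-c(y,x)\big].$$
Apply Taylor's formula to each bracket, then replace $\nabla_1c(x,y+b)$ by $\nabla_1c(x,y)$. This gives
$$\begin{aligned}&\big|c(x+a,y+b)-c(x,y)-\nabla_1c(x,y)\cdot a-\nabla_1c(y,x)\cdot b\big|\\&\qquad\le\tfrac{L_c}2\big(\|a\|^2+\|b\|^2\big)+L_\times\|a\|\|b\|.\end{aligned} \tag{9}$$

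Let $T=I+\phi$ and $r=M_{\mathcal H}\|\phi\|_{\mathcal H^d}$, so that $\|\phi(x)\|\le r$ by (1). Apply (6) to $(\alpha,\beta_i)$ with $U=I$, and to $(\alpha,\alpha)$ with $U=T$. Expand $\langle\Delta,\pi\rangle$ by (9) and (4), using the symmetry of $\pi_{\alpha,\alpha}$ in the second case:
$$\begin{aligned}\mathrm{OT}_\gamma(T_\sharp\alpha,\beta_i)-\mathrm{OT}_\gamma(\alpha,\beta_i)&=\int\nabla f_{\alpha,\beta_i}\cdot\phi\,d\alpha+e_i-R_i,\\ \mathrm{OT}_\gamma(T_\sharp\alpha,T_\sharp\alpha)-\mathrm{OT}_\gamma(\alpha,\alpha)&=2\int\nabla f_{\alpha,\alpha}\cdot\phi\,d\alpha+e_0-R_0.\end{aligned}$$
By (9), $|e_i|\le L_cr^2/2$ and $|e_0|\le(L_c+L_\times)r^2$. By Lemma 1, both $R_i$ and $R_0/2$ lie in $[0,16G_c^2r^2/\gamma]$.

Average the first line over $i$ and subtract half of the second. By (5), the linear terms add up to $\langle D_\alpha,\phi\rangle_{\mathcal H^d}$. The sum of the other terms has absolute value at most
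$$\Big(\frac{L_c}2+\frac{L_c+L_\times}2+\frac{16G_c^2}\gamma\Big)r^2=\frac\Lambda2r^2.\qquad∎$$

### A.3 Proof of Lemma 2

Take $\phi=-\eta D_{\alpha^t}$ in Proposition 1:
$$\mathcal S_\gamma(\alpha^{t+1})-\mathcal S_\gamma(\alpha^t)\le-\eta\big(1-\tfrac12\eta\Lambda M_{\mathcal H}^2\big)\mathbf S(\alpha^t)\le-\tfrac\eta2\,\mathbf S(\alpha^t).\qquad∎$$

### A.4 Proof of Theorem 1

Summing Lemma 2 gives
$$\frac\eta2\sum_{s<t}\mathbf S(\alpha^s)\le\mathcal S_\gamma(\alpha^0)-\mathcal S_\gamma(\alpha^t).$$
It remains to use $\mathcal S_\gamma\ge0$. This fact is due to Feydy et al. (2019), and we verify it directly.

Let $p$ and $p'$ be the symmetric potentials of $(\alpha,\alpha)$ and $(\beta,\beta)$. The measures $\mu=e^{p/\gamma}\alpha$ and $\nu=e^{p'/\gamma}\beta$ satisfy $\langle K,\mu\otimes\mu\rangle=\langle K,\nu\otimes\nu\rangle=1$. By Cauchy–Schwarz, $\langle K,\mu\otimes\nu\rangle\le1$. Testing (2) with $(p,p')$ therefore yields
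$$\mathrm{OT}_\gamma(\alpha,\beta)\ge\langle p,\alpha\rangle+\langle p',\beta\rangle=\tfrac12\mathrm{OT}_\gamma(\alpha,\alpha)+\tfrac12\mathrm{OT}_\gamma(\beta,\beta).\qquad∎$$

## B A Discussion on the Step Size

In this appendix, $E=e^{M_c/\gamma}$.

### B.1 Proof of Lemma 3

By Assumption 2, $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for unit vectors $\Phi(x)$ in a Hilbert space. Let $x,x'$ lie on a segment in $\mathcal X$, with $x$ not an endpoint. The function $c(\cdot,x)$ attains its minimum $0$ at $x$, so its derivative along the segment vanishes there. Thus $c(x',x)\le L_c\|x'-x\|^2/2$, and continuity extends this to the endpoints. With $\ell^2=L_c/\gamma$, we obtain
$$\|\Phi(x')-\Phi(x)\|^2=2\big(1-e^{-c(x',x)/\gamma}\big)\le\ell^2\|x'-x\|^2$$
on every segment in $\mathcal X$.

Now fix segments $[x,x+a]$ and $[y,y+b]$ in $\mathcal X$, and put
$$w(y)=\nabla_1K(x,y)\cdot a=\lim_{\tau\downarrow0}\tau^{-1}\langle\Phi(x+\tau a)-\Phi(x),\Phi(y)\rangle.$$
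Cauchy–Schwarz gives
$$|w(y)|\le\ell\|a\|,\qquad|w(y+b)-w(y)|\le\ell^2\|a\|\|b\|,\qquad|K(x,y+b)-K(x,y)|\le\ell\|b\|.$$
Since $\nabla_1c(x,y)\cdot a=-\gamma w(y)/K(x,y)$ and $K\ge1/E$, it follows that $L_\times\le\gamma\ell^2(E+E^2)\le2L_cE^2$. ∎

### B.2 Proof of Corollary 1

(i) If $L_\times\le6L_c$, then $\Lambda\le8L_f$ by (7), so $\eta_0\le1/(\Lambda M_{\mathcal H}^2)$. If $\nabla_1c$ is $L_c$-Lipschitz in its second argument, then $L_\times\le L_c$. This covers $c(x,y)=c_0(x-y)$, because then $\nabla_1c(x,y)=-\nabla_1c(y,x)$.

(ii) If $E^2\le3$, Lemma 3 reduces the claim to (i). Otherwise $E^3>4$, so $32G_c^2/\gamma\le4L_T$. Lemma 3 then gives
$$\Lambda\le4L_T+4L_cE^2\le8\max\{L_T,L_cE^2\}.\qquad∎$$

### B.3 Proof of Proposition 2

**The instance.** Take $\gamma=1$, $n=1$ and $k\equiv1$. Then $\mathcal H^3$ consists of the constant vector fields, and $M_{\mathcal H}=1$. By dominated convergence, we can fix $\rho$ so large that
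$$q:=\frac1{2\pi}\int_0^{2\pi}e^{-2\rho^2(1-\cos\theta)}\,d\theta\le\frac1{48}.$$
For small $\epsilon>0$, let $\mathcal X=\{u\in\mathbb R^2:\|u\|\le2\rho/\epsilon\}\times[-2\epsilon,2\epsilon]$ and $c=-\log K$, where
$$K\big((u,s),(u',s')\big)=e^{-(s-s')^2}\Big(e^{-\epsilon^2\|u-u'\|^2}\cos s\cos s'+\sin s\sin s'\Big).$$
For small $\epsilon$, this kernel is pointwise positive. It is positive semidefinite and equals $1$ on the diagonal, so $c\ge0$ and Assumption 2 holds. Its first summand is a Gaussian kernel multiplied by the positive weights $\cos s\cos s'$. Hence $\langle K,\mu\otimes\mu\rangle>0$ for every nonzero signed measure $\mu$, which means that $K$ is universal.

**The constants.** We have $c=C(\epsilon u,s,\epsilon u',s')$ for a function $C(p,s,p',s')$ independent of $\epsilon$. It is smooth near the compact set $\{\|p\|,\|p'\|\le2\rho,\ s=s'=0\}$. Since
$$C(p,s,p',0)=s^2+\|p-p'\|^2-\log\cos s,$$
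we have $\partial_sC=0$ and $\partial_s^2C=3$ on that set. Each derivative in $u$ contributes a factor $\epsilon$. As $\mathcal X$ is convex, Assumption 1 holds with
$$M_c=O(1),\qquad G_c=O(\epsilon),\qquad L_c=3+O(\epsilon).$$
Consequently $L_f\to3$, $L_T\to0$ and $\eta_0\to1/24$ as $\epsilon\to0$.

**The iterates.** Let $\alpha_s$ be uniform on the circle $\{\|u\|=\rho/\epsilon\}\times\{s\}$, and take $\beta_1$ to be the one at height $0$. By rotational symmetry, constants solve (3) on the supports of $\alpha_s$ and $\alpha_{s'}$. Thus, up to an additive constant,
$$f_{\alpha_s,\alpha_{s'}}(x)=-\log\int K(x,y)\,d\alpha_{s'}(y).$$
This function is radial in $u$, so its horizontal gradient has mean zero under $\alpha_s$. At a point $(u,\sigma)$ with $\|u\|=\rho/\epsilon$, it equals
$$(\sigma-s')^2-\log\big(q\cos\sigma\cos s'+\sin\sigma\sin s'\big).$$
Differentiate at $\sigma=s$, first with $s'=0$ and then with $s'=s$, and subtract. This gives $D_{\alpha_s}=(0,0,v(s))$, where
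$$v(s)=2s+\tan s+\frac{(1-q)\sin s\cos s}{q\cos^2s+\sin^2s}=\Big(2+\frac1q\Big)s+O(s^3).$$
The function $v$ is odd and does not depend on $\epsilon$.

Choose $\eta=2\epsilon/v(\epsilon)$. As $\epsilon\to0$, we have $\eta\to2/(2+1/q)\le1/25$, so $\eta<\eta_0$ for small $\epsilon$. Starting from $\alpha_\epsilon$, SD alternates between $\alpha_\epsilon$ and $\alpha_{-\epsilon}$. Every step is admissible, and $\mathbf S(\alpha^t)=v(\epsilon)^2>0$ for all $t$. ∎
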